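# Proper PAC-learning in the presence of a typical norm-constrained adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces can be learned in the presence of an evasion adversary from a number of samples that does not depend on the norm constraining the adversary. We determine how far this property extends. In every dimension $d\ge3$ there is a dense $G_\delta$ set of norms for which the following holds for all affine-invariant hypothesis classes at once. If some classifier in the class has a nonconvex decision region, the adversarial VC-dimension is infinite. If the class is also piecewise linear with a bounded number of pieces, no proper learner succeeds with any finite sample size, even on robustly realizable data. Conversely, classes with boundedly many regions, all convex, are learnable at a rate independent of the norm, and so are piecewise linear classes in the plane. In particular, against a typical norm, no fully connected ReLU architecture with two or more units in its first hidden layer is properly learnable. We also prove tight finite versions. For a fixed nonconvex piecewise linear class, the worst-case proper sample complexity is $\Theta(M/\epsilon^2)$ over norm balls described by linear programs with $M$ inequalities. It is $\Theta(\log N/\epsilon^2)$ for $\ell_\infty$ or $\ell_1$ attacks on $N$ inputs that the classifier reads through fixed linear features.

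## 1 Introduction

Small perturbations of a test input can change the prediction of an accurate classifier [1, 2]. The usual defense against such evasion attacks is adversarial training [3]: one fixes an architecture and a norm, and minimizes the worst-case training loss over the norm ball. Schmidt et al. [4] showed that robustness can require additional data on particular distributions. This raised the question of how much data it requires when the distribution is arbitrary.

Cullina, Bhagoji and Mittal [5] introduced the adversarial VC-dimension to study this question. They proved that for halfspaces in $\mathbb R^d$ it equals $d+1$ *for every norm*, and they asked what happens for piecewise linear classifiers and neural networks. Learners that may leave the hypothesis class are now well understood: they attain the classical VC rates against every adversary [6, 7, 8]. Adversarial training, however, is *proper*, since it returns a member of the class. The known impossibility results for proper learners use either a class built for the purpose [6] or perturbation sets that vary combinatorially from point to point [9]. Bhattacharjee et al. [9] left open whether adversarial empirical risk minimization succeeds when both the class and the perturbation sets are well behaved, and asked for a characterization of proper learnability.

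In this paper, we give such a characterization for affine-invariant piecewise linear classes and typical norms, where "typical" is meant in the sense of Baire category. The property of halfspaces that matters is that *each decision region is convex*. With this property, the norm has no effect on learnability. Without it, a typical norm defeats every proper learner. This already happens for intersections of two halfspaces in $\mathbb R^3$, and for norms arbitrarily close to the Euclidean one.

The proof has two main steps. We first show that eight translates of a suitable norm ball confine a wedge to a one-parameter family, and that further translates test individual digits of the parameter. We then show that a learner cannot escape these tests by using the rest of its capacity. For this we choose a target of maximal combinatorial complexity in the class, and add a bounded number of examples that force the learner to reproduce its structure.

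**Contributions:** We bound the adversarial VC-dimension uniformly over all norms for classes with convex regions and for planar piecewise linear classes (Theorem 1). For $d\ge3$ we construct a dense $G_\delta$ set of norms (Theorem 2) for which one nonconvex region makes the adversarial VC-dimension of an affine-invariant class infinite (Theorem 3). Our main result is that, for these norms, an affine-invariant piecewise linear class is properly learnable if and only if all its regions are convex (Theorem 4). Finally, we determine how the proper sample complexity grows with the description size of the norm (Theorem 5).

## 2 Proper PAC-learning with a norm-constrained adversary

In this section, we define the classifiers and the learning problem. Table 1 lists the notation.

| Symbol | Usage |
|---|---|
| $\mathcal C$ | Finite set of labels |
| $\mathcal H$ | Class of classifiers on $\mathbb R^d$ |
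| $U_c$, $Z(h)$ | Points with label $c$, and decision boundary of $h$ |
| $\mathcal K$ | Unit balls of norms on $\mathbb R^d$, with the Hausdorff metric |
| $B\in\mathcal K$ | The adversary may move $x$ to any point of $x+B$ |
| $D$ | Euclidean unit ball |

*Table 1: Notation. Distances between points are Euclidean.*

As in [5], a classifier outputs a symbol $\bot$, which always counts as an error, on its decision boundary.

**Definition 1 (Classifiers and regions).** A *classifier* is a map $h:\mathbb R^d\to\mathcal C\cup\{\bot\}$ such that the sets $U_c=h^{-1}(c)$, $c\in\mathcal C$, are open, and every point of $Z(h)=h^{-1}(\bot)$ lies in the closure of at least two of them. The *regions* of $h$ are the connected components of the sets $U_c$.

It follows that
$$\mathbb R^d\setminus U_c=\bigcup_{c'\ne c}\overline{U_{c'}}.\tag{1}$$

Suppose that finitely many hyperplanes cover $Z(h)$. Then $h$ is constant on each *cell*, that is, each component of their complement. Call a hyperplane a *wall* of $h$ if a nonempty relatively open subset of it lies in $Z(h)$.

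The walls cover $Z(h)$. Indeed, a small ball around $z\in Z(h)$ contains points with two different labels. A generic segment between such points crosses a facet separating two differently labeled cells, and this facet lies in $Z(h)$ and in a hyperplane through $z$. The same argument shows that every wall contains such a facet. We write $\mathcal A(h)$ for the arrangement of walls.

**Definition 2 (Hypothesis classes).** A class $\mathcal H$ is *piecewise linear* if there is a $k$ such that each $Z(h)$, $h\in\mathcal H$, is covered by $k$ hyperplanes. It is *affine-invariant* if $h\circ T\in\mathcal H$ for all $h\in\mathcal H$ and all invertible affine maps $T$. It is *nonconvex* if some member has a nonconvex region.

Intersections of $k$ halfspaces, oblique decision trees of bounded size, and fully connected ReLU networks of a fixed architecture all give affine-invariant piecewise linear classes.

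**Definition 3 (Adversarial risk and VC-dimension [5]).** A classifier $h$ is *correct* on $(x,c)$ if $x+B\subseteq U_c$, and *errs* otherwise. Its risk $L_P(h,B)$ is the probability that it errs on $(x,c)\sim P$. The adversarial VC-dimension $\operatorname{AVC}(\mathcal H,B)$ is the supremum of the sizes of lists of labeled examples on which $\mathcal H$ produces every error pattern.

**Definition 4 (Proper learnability).** A *proper learner* is a possibly randomized map from samples to $\mathcal H$, which may depend on $B$. Let $m_{\mathcal H,B}(\epsilon)$ be the least sample size at which some proper learner satisfies, for every $P$,
$$\Pr\Big[L_P(\hat h,B)-\inf_{h\in\mathcal H}L_P(h,B)\le\epsilon\Big]\ge\frac{11}{12}.$$
The class is *properly learnable against $B$* if this size is finite for every $\epsilon>0$.

Under the usual measurability assumptions, adversarial empirical risk minimization gives
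$$m_{\mathcal H,B}(\epsilon)=O\big((1+\operatorname{AVC}(\mathcal H,B))/\epsilon^2\big).\tag{2}$$
This is [5, Theorem 1], with the logarithm removed by applying [10, Theorem 6.8] to the loss class. Our lower bounds use only finitely supported distributions.

If $\mathcal H$ is affine-invariant, replacing $B$ by an invertible linear image changes neither $\operatorname{AVC}$ nor $m_{\mathcal H,B}$. Call $B$ *normalized* if $d^{-1}D\subset\operatorname{int}B$ and $B\subset\operatorname{int}D$. For $d\ge2$, John's theorem gives every $B\in\mathcal K$ a normalized linear image.

## 3 Adversarial VC-dimension bounds for every norm

We begin with the two cases in which the norm does not matter. The first is a direct extension of the halfspace argument of [5].

**Theorem 1.** *Let $B\in\mathcal K$ and $r,k\ge2$.*

1. *If every $h\in\mathcal H$ has at most $r$ regions, all convex, then $\operatorname{AVC}(\mathcal H,B)=O(dr^2\log r)$.*
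2. *If $d=2$ and every $Z(h)$ is covered by $k$ lines, then $\operatorname{AVC}(\mathcal H,B)=O(k^2\log k)$.*

*The implied constants are absolute.*

*Proof.* For the first part, separate each pair of regions by a hyperplane. Each region then lies in an intersection of at most $r-1$ open halfspaces that meets no other region. This intersection contains no point of $Z(h)$, so it equals the region.

Since $x+B$ is connected, $h$ is correct on $(x,c)$ exactly when $x+B$ lies in one region with label $c$. For any halfspace, the set of $x$ for which it contains $x+B$ is again a halfspace. The error pattern on $n>d$ examples is therefore determined by at most $r(r-1)$ halfspace traces and the labels of the regions. If the examples are shattered, Sauer's lemma gives
$$2^n\le r(n+1)^r\Big(\frac{en}{d+1}\Big)^{(d+1)r(r-1)},$$
so $n=O(dr^2\log r)$.

For the second part, $Z(h)$ is a union of at most $k^2$ closed segments, rays or lines $E$. The classifier is correct on $(x,c)$ exactly when $h(x)=c$ and $x$ lies in none of the sets $E+B$. Let $p\in B$ maximize a linear functional normal to $E$. Every chord of $B$ parallel to $E$ meets $[-p,p]$. Hence $E+B$ is the union of $E+[-p,p]$, which has at most four sides, and the translates of $B$ at the endpoints of $E$. Translates of a planar convex body have VC-dimension at most $3$ [11]. There are thus $n^{O(k^2)}$ error patterns on $n\ge2$ examples, which gives the bound. ∎

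## 4 Typical norms encode arbitrary bit strings

From now on $d\ge3$, and $\mathbb R^3$ denotes the span of $e_1,e_2,e_3$. In this section, we construct the configurations of norm balls used in all our lower bounds. They do not depend on the hypothesis class.

### 4.1 Wedges and codes

For real $s$ and $\theta$, put $\pi_s(x)=(x_1-s,\;x_2-sx_3)$ and
$$\ell_{\theta,s}(x)=x_2-sx_3-\theta(x_1-s)=(x_2-x_1x_3)+(x_1-s)(x_3-\theta).\tag{3}$$
A pair of affine functions $(\lambda_+,\lambda_-)$ defines a *wedge* $W=\{\lambda_+<0<\lambda_-\}$. Equivalently, $W=\{\phi_W>0\}$, where $\phi_W=\min(-\lambda_+,\lambda_-)$. Let $W_s$ be the wedge defined by $(\ell_{1,s},\ell_{-1,s})$. Then $\phi_{W_s}(x)=v_1-|v_2|$ with $v=\pi_s(x)$.

In $\mathbb R^3$, the edges of the wedges $W_s$ form one ruling of the surface $x_2=x_1x_3$. The other ruling consists of the lines $\Lambda_\theta=\{(\xi,\theta\xi,\theta):\xi\in\mathbb R\}$. For every $s$,
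$$\ell_{\theta,s}=0\text{ on }\Lambda_\theta,\qquad \ell_{\theta,s}<0\text{ on }W_s\text{ if }\theta\ge1,\qquad \ell_{\theta,s}>0\text{ on }W_s\text{ if }\theta\le-1.\tag{4}$$

For $n\ge2$, let $\mathcal W_n$ be the following compact family of wedges. The coefficient of $x_2$ in $\lambda_\pm$ is $1$, and each other coefficient, including the constant, is within $2^{-n}$ of its value in $\ell_{\pm1,0}$.

We will mark points as *inner* or *outer*. A wedge $W$ *respects* an inner point $x$ if $\phi_W>0$ on $x+B$, and an outer point $x$ if $\phi_W<0$ on $x+B$. It *weakly respects* the point if the corresponding nonstrict inequality holds. For $b\in\{0,1\}^n$, let
$$s(b)=\sum_{i=1}^n b_i4^{-n-i}\in[0,4^{-n}].$$

**Definition 5 (Codes).** Let $n\ge2$ and $R\ge10$ be integers. An *$(n,R)$-code* for a normalized $B$ consists of eight marked points, called *anchors*, and $2n$ outer points $x_{i,a}$, with $1\le i\le n$ and $a\in\{0,1\}$, such that:

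- **(C0)** All the points have Euclidean norm less than $2R$. Each inner point is at distance less than $3$ from $(R,R,0)$ or $(R,-R,0)$.
- **(C1)** For every $b$, the wedge $W_{s(b)}$ respects all anchors and all points $x_{i,b_i}$.
- **(C2)** For every $b$ and $i$, the origin is interior to $\pi_{s(b)}(x_{i,1-b_i}+B)$.
- **(C3)** If $W\in\mathcal W_n$ weakly respects all anchors, then for no $i$ does it weakly respect both $x_{i,0}$ and $x_{i,1}$.

Each condition persists under small changes of the points and of $B$. For (C2), this uses the convexity of the projected sets. For (C3), it holds because weak respect is a closed condition and $\mathcal W_n$ is compact.

### 4.2 An explicit norm

For a set $I$ of positive integers, define the compact set
$$S=S_I=\Big\{\sum_{l\in I}a_l4^{-l}:a_l\in\{0,1\}\Big\}.$$
If two digit sequences first differ at position $j$, the corresponding numbers are at a distance in $[\frac23 4^{-j},\frac43 4^{-j}]$. None of these intervals contains a number $2\cdot4^{-l}$. Therefore,
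$$\text{for all real }s\text{ and integers }l,\text{ at most one of }s\pm4^{-l}\text{ lies in }S.\tag{5}$$
Let
$$\psi(\xi)=\psi_S(\xi)=\max_{\omega\in S}\,(2\omega\xi-\omega^2)=\xi^2-\operatorname{dist}(\xi,S)^2 .$$
Since $0\in S\subset[0,\infty)$, this function is convex and nondecreasing, and $0\le\psi(\xi)\le\xi^2$.

Let $B_0$ be a normalized polytope on which each of the five functionals $x_2-\theta x_1$, $\theta\in\{\pm1,\pm2,3\}$, has a unique minimizer. For $0<\rho<1/2$, define
$$E_{\pm2}=[-\rho,\rho]\cdot(1,\pm2,0),$$
$$Y=\{\xi(1,3,1)+we_2:\ |\xi|\le\rho,\ \ \psi(\xi)-\rho\le w\le\rho-\psi(-\xi)\},$$
$$B_I=B_0+E_2+E_{-2}+Y.\tag{6}$$
All summands are compact, convex and origin-symmetric. The body $B_I$ contains $B_0$ and is within $O(\rho)$ of it, uniformly in $I$. Fix $\rho$ small enough that every $B_I$ is normalized.

**Lemma 1.** *There is an $n_0$, depending only on $B_0$ and $\rho$, such that $B_I$ has an $(n,R)$-code whenever $n\ge n_0$, $R\ge10$ and $I\supseteq\{n+1,\dots,2n\}$.*

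*Proof.* Write $B=B_I$. We find points that satisfy (C0), (C2), (C3), and (C1) with weak respect. This suffices. Moving inner points slightly in the direction $e_1$ and outer points slightly in the direction $-e_1$ then gives (C1) and preserves the other conditions. Throughout, $n$ is large. In particular, $2^{-n}+4^{-n}<\rho$.

*Faces of $B$.* The linear part of $\ell_{\theta,s}$ is $u_{\theta,s}=(-\theta,1,-s)$, and
$$u_{\theta,s}\cdot(1,\pm2,0)=\pm2-\theta,\qquad u_{\theta,s}\cdot\big(\xi(1,3,1)+we_2\big)=(3-\theta-s)\xi+w .$$
For $\theta\le2$ and small $s$, the second expression is minimized over $Y$ at $\xi=-\rho$, $w=\psi(-\rho)-\rho$, because $\psi$ is nondecreasing. A unique minimizing vertex of $B_0$ remains the minimizer when the functional changes slightly. Minimizing over each summand of (6) gives the following, for all $|s|\le4^{-n}$ simultaneously.

- For each $\theta=\pm1$, one fixed point of $B$ minimizes $u_{\theta,s}$.
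- For each $\theta=\pm2$, every point of one fixed translate of $E_\theta$ in $B$ minimizes $u_{\theta,s}$.
- There is a fixed $p\in B_0+E_2+E_{-2}$ such that, whenever $|\theta-3|\le3\cdot4^{-n}$, the minimum of $u_{\theta,s}$ over $B$ is attained on $p+Y$.

By symmetry, the negatives of minimizers are maximizers.

*The anchors.* We specify each anchor $x$ by the position of one of these points or segments in $x+B$.

| $\theta$ | Mark | Part of $x+B$ | Position on $\Lambda_\theta$ |
|---|---|---|---|
| $1$ | inner | maximizer | $(R,R,1)$ |
| $1$ | outer (two anchors) | minimizer | $(j,j,1)$, $j=R\pm1$ |
| $-1$ | inner | minimizer | $(R,-R,-1)$ |
| $-1$ | outer (two anchors) | maximizer | $(j,-j,-1)$, $j=R\pm1$ |
| $2$ | outer | minimizing segment | $(\xi,2\xi,2)$, $-\rho\le\xi\le\rho$ |
| $-2$ | outer | maximizing segment | $(\xi,-2\xi,-2)$, $-\rho\le\xi\le\rho$ |

Let $|s|\le4^{-n}$. By (4), the ball of each outer anchor misses $W_s$. The ball of each inner anchor weakly satisfies one inequality of $W_s$ by construction. It satisfies the other because $R\ge10$ and $B$ has diameter less than $2$. So $W_s$ weakly respects all anchors.

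Conversely, suppose that $W\in\mathcal W_n$ weakly respects all anchors. Then $\lambda_+(R,R,1)\le0$. At the points $(j,j,1)$, $j=R\pm1$, we have $\lambda_->0$ and $\phi_W\le0$, so $\lambda_+\ge0$. Since $(R,R,1)$ is their midpoint, $\lambda_+$ vanishes on $\Lambda_1$. In the same way, $\lambda_-$ vanishes on $\Lambda_{-1}$. On $\mathbb R^3$ we therefore have $\lambda_+=\ell_{1,\alpha}$ and $\lambda_-=\ell_{-1,\beta}$ for some $|\alpha|,|\beta|\le2^{-n}$. Now
$$(\lambda_+,\lambda_-)=\big(\xi-\alpha,\,3(\xi-\beta)\big)\ \text{ at }(\xi,2\xi,2),$$
$$(\lambda_+,\lambda_-)=\big(3(\alpha-\xi),\,\beta-\xi\big)\ \text{ at }(\xi,-2\xi,-2).$$
The first segment misses $W$ only if $\alpha\le\beta$, and the second only if $\beta\le\alpha$. Thus
$$W\cap\mathbb R^3=W_s\cap\mathbb R^3\quad\text{for some }|s|\le2^{-n}.\tag{7}$$

*The points $x_{i,a}$.* For $|t|\le4^{-n}$, put $x(t)=(-t,\;\rho-3t-t^2,\;3+t)-p$. The planar set $Y_t=x(t)+p+Y$ lies in $(x(t)+B)\cap\mathbb R^3$. It consists of the points
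$$\sigma_t(\xi,w)=(\xi-t,\;3\xi+w-3t-t^2,\;3+\xi+t),\qquad|\xi|\le\rho,\quad\psi(\xi)\le w\le2\rho-\psi(-\xi).$$
At such a point, $x_2-x_1x_3=w-\xi^2$. Given $s$, write $\omega=s+t$.

Suppose that $\omega\in S$ and $|s|\le4^{-n}$. With $\theta=3+2t+s$, identity (3) gives
$$\ell_{\theta,s}(\sigma_t(\xi,w))=w-\xi^2+(\xi-\omega)^2=w-(2\omega\xi-\omega^2)\ge0 .$$
The minimum of $\ell_{\theta,s}$ over $x(t)+B$ is attained on $Y_t$. By (4), the whole ball $x(t)+B$ misses $W_s$.

Suppose instead that $\omega\notin S$ and $|s|\le2^{-n}$. Then $|\omega|<\rho$ and $\psi(\omega)<\omega^2<\rho$, so $(\omega,\omega^2)$ is interior to the domain of $\sigma_t$. The map $\pi_s\circ\sigma_t$ is an affine bijection of the plane, and it sends $(\omega,\omega^2)$ to $0$. Hence $0$ is interior to $\pi_s(Y_t)$. In particular, $Y_t$ meets $W_s$.

Set $x_{i,0}=x(4^{-n-i})$ and $x_{i,1}=x(-4^{-n-i})$. If $b_i=0$ then $s(b)+4^{-n-i}\in S$, and if $b_i=1$ then $s(b)-4^{-n-i}\in S$. So the first case gives the weak form of (C1). The second case and (5) give (C2), and together with (7) they give (C3). Condition (C0) follows from the listed positions and $B\subset\operatorname{int}D$. ∎

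**Definition 6 (Coding norms).** Let $\mathcal G_{j,R}$ be the set of $B\in\mathcal K$ such that some normalized linear image of $B$ has an $(n,R)$-code with $n\ge j$. A norm is *coding* if its ball lies in $\mathcal G=\bigcap_{j\ge2,\,R\ge10}\mathcal G_{j,R}$.

**Theorem 2.** *The set $\mathcal G$ is a dense $G_\delta$ subset of $\mathcal K$. It contains the explicit body $B_{\mathbb N}$ of (6).*

*Proof.* Each $\mathcal G_{j,R}$ is open, because normalization and (C0)–(C3) are open conditions. Lemma 1 gives $B_{\mathbb N}\in\mathcal G$. Every normalized body can be approximated by symmetric polytopes, and a generic linear map near the identity makes the five required minimizers unique. Taking $\rho$ small then approximates the body by a member of $\mathcal G$. Since $\mathcal G$ is invariant under invertible linear maps, it is dense. ∎

The space $\mathcal K$ is locally compact, hence a Baire space, so a typical norm is coding. In particular, every norm is within a factor $1+\eta$ of a coding norm, for every $\eta>0$.

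## 5 The adversarial VC-dimension of nonconvex classes

We now show that one nonconvex region suffices to make use of a code. The first lemma is a variant of Tietze's local criterion for convexity.

**Lemma 2.** *Let $h$ have a nonconvex region with label $c$.*

1. *There is an injective affine map $F:\mathbb R^2\to\mathbb R^d$ such that $F(0)\notin U_c$, while $F(v)\in U_c$ for all $v$ near $0$ with $v_1<v_2^2$.*
2. *If finitely many hyperplanes cover $Z(h)$, then the following holds after an affine change of coordinates. All walls through the origin contain $\{x_1=x_2=0\}$, and so they divide space into sectors. Near the origin, $h=c$ outside $\overline{W_0}$. The hyperplanes $x_2=\pm x_1$ are walls, and near the origin each sector inside $W_0$ that borders one of them has a label other than $c$.*

*Proof.* Let $\Omega$ be the region. Take two points of $\Omega$ whose segment leaves $\Omega$, and join them by a polygonal path in $\Omega$ with as few edges as possible. Three consecutive vertices form a nondegenerate triangle with two sides in $\Omega$ and a third side not contained in $U_c$. Prolong the first two sides slightly, so that a point outside $U_c$ lies in the relative interior of the triangle.

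Parametrize the enlarged triangle by an affine map $F_0$ on $\Delta=\{|v_2|\le v_1\le1\}$, with the sides $v_1=|v_2|$ mapped into $U_c$. By (1), after a small translation of $F_0$, some interior point of $\Delta$ receives a label in $\mathcal C\setminus\{c\}$. Both properties are now stable under perturbations of $F_0$. For the second part, we may therefore assume that its image is transversal to all flats of $\mathcal A(h)$ of codimension at most two and misses the others.

Minimize $v_1-\tau v_2^2$ over the compact set $\Delta\setminus F_0^{-1}(U_c)$. For small $\tau>0$, a minimizer $v^*$ has $v_1^*<1$, so it is interior to $\Delta$. Points near $v^*$ with a smaller value are mapped into $U_c$. The coordinates
$$v_1'=v_1-v_1^*-2\tau v_2^*(v_2-v_2^*),\qquad v_2'=\sqrt\tau\,(v_2-v_2^*)$$
give the first part.

For the second part, note that $F(0)\in Z(h)$. The walls through $F(0)$ meet in a flat of codimension one or two. By (1) and transversality, $F^{-1}(\mathbb R^d\setminus U_c)$ agrees near $0$ with a nonempty finite union of closed sectors of positive angle. Near $0$ these lie in $\{v_1\ge v_2^2\}$, so their convex hull has angle less than $\pi$. The flat therefore has codimension two. Choose coordinates that send $F(0)$ to the origin, and the sum of this convex hull and the flat to $\overline{W_0}$. ∎

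**Theorem 3.** *Let $d\ge3$ and $B\in\mathcal G$. Every nonconvex affine-invariant class $\mathcal H$ has $\operatorname{AVC}(\mathcal H,B)=\infty$. Consequently, an affine-invariant class with a bounded number of regions has finite adversarial VC-dimension against $B$ if and only if all its regions are convex.*

*Proof.* Take $h\in\mathcal H$, $c$ and $F$ as in Lemma 2. After a linear change of coordinates, $B$ has an $(n,10)$-code with $n$ as large as we wish. We show that the examples $(x_{i,0},c)$ are shattered.

Fix $b\in\{0,1\}^n$. By (C1), the compact set $K=\bigcup_{i:b_i=0}\pi_{s(b)}(x_{i,0}+B)$ misses the ray $\{v_1\ge0,\ v_2=0\}$. Hence $\eta v_1<v_2^2$ on $K$ for all small $\eta>0$. Define the affine map
$$A(x)=F(\eta^3v_1,\eta v_2),\qquad v=\pi_{s(b)}(x).$$
For small $\eta$, it sends $x_{i,0}+B$ into $U_c$ whenever $b_i=0$. When $b_i=1$, condition (C2) gives a point of $x_{i,0}+B$ that it sends to $F(0)$.

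By (1), a small translation of $A$ sends the latter points into some $U_{c'}$ with $c'\ne c$, and keeps the former balls in $U_c$. These are open conditions on $A$, so we may perturb $A$ to be invertible. Then $h\circ A\in\mathcal H$ errs on $(x_{i,0},c)$ exactly when $b_i=1$. The last assertion follows from Theorem 1. ∎

This theorem does not assume piecewise linearity. It also applies to polynomial classifiers and to networks with smooth activations.

## 6 Proper learning can be impossible

Infinite adversarial VC-dimension rules out uniform convergence, but a carefully chosen proper learner might still succeed. In this section, we show that for piecewise linear classes none does.

### 6.1 Forcing the learner to use a wedge

A learner with a spare hyperplane could cut off the edge of the wedge and evade (C3). The next lemma prevents this.

**Lemma 3.** *Let $\mathcal H$ be nonconvex, affine-invariant and piecewise linear. There are integers $R,J,n_1$ and a label $c$, depending only on $\mathcal H$, with the following property. If a normalized $B$ has an $(n,R)$-code with $n\ge n_1$, then there is a list of $J$ labeled examples, called guards, such that:*

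1. *For every $b\in\{0,1\}^n$, some member of $\mathcal H$ is correct on all guards and on all $(x_{i,b_i},c)$.*
2. *If $g\in\mathcal H$ is correct on all guards, then for every $i$ it errs on $(x_{i,0},c)$ or on $(x_{i,1},c)$.*

*Proof.* Let $k$ bound the number of walls in $\mathcal H$.

*The target.* Among the members of $\mathcal H$ with a nonconvex region, choose $h$ so that $\mathcal A(h)$ has as many cells as possible. By affine invariance, we may assume that $h$ has the form in the second part of Lemma 2, with label $c$. Choose $R\ge10$ so large that the points of $W_0$ within distance $5$ of $(R,R,0)$ lie in one sector, and likewise for $(R,-R,0)$. Select:

- (i) One point in each cell of $\mathcal A(h)$.
- (ii) Two points $q,q'$ in a region with label $c$, a polygonal path joining them in that region, and a point $q''\in[q,q']$ with a label in $\mathcal C\setminus\{c\}$. These exist by nonconvexity and (1), after a small translation of a segment that leaves the region.
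- (iii) For each wall, $k(d-1)+1$ points in the relative interior of one of its facets that separates different labels. Any $d$ of these points are to be affinely independent.

Dilate $h$ and these choices about the origin until three conditions hold. The walls not through the origin miss $4RD$. The points and path in (i) and (ii) are at distance more than $2$ from $Z(h)$. Each point in (iii) is at distance more than $4$ from all walls other than its own. Dilation does not change the sectors. Finally, subdivide the path into steps shorter than $1/d$.

All these choices depend only on $\mathcal H$. So do the implied constants below and the threshold $n_1$ beyond which $n$ counts as large. Put $Q=\operatorname{int}(3RD)$ and $\kappa=3^{-n}$.

*The guards.* Take the eight anchors, the points in (i), the subdivision points of the path including its ends, and $q''$. In addition, for each point $p$ in (iii) and each of the two unit normals $\nu$ of its wall, take a point $x$ such that
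$$p+\kappa\nu\in x+B\subseteq\{y:\nu\cdot(y-p)\ge\kappa\}.$$
Label all these points by $h$. Their number $J$ depends only on $\mathcal H$.

*Proof of the first part.* Let $s=s(b)$ and $T(x)=(\pi_s(x),x_3,\dots,x_d)$. This invertible affine map sends $W_s$ to $W_0$. It moves the points of all balls under consideration by $O(4^{-n})$, which is less than $\kappa$ for large $n$. The ball of each guard other than an anchor is at distance at least $\kappa$ from $Z(h)$, so $h\circ T$ is correct on that guard.

By (C0) and (C1), $T$ maps the balls of the outer anchors and of the points $x_{i,b_i}$ into $Q\setminus\overline{W_0}$, where $h=c$. It maps the ball of an inner anchor into the part of $W_0$ within distance $5$ of $(R,\pm R,0)$, where $h$ is constant. The case $b=0$ shows that these labels are the ones assigned to the anchors. So $h\circ T$ is the required classifier.

*Proof of the second part.* Let $g$ be correct on all guards. We first show that $g$ has the same cell structure as $h$.

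Consecutive balls along the path overlap, so $q$ and $q'$ lie in one region of $g$. The point $q''$ does not lie in it. Thus $g$ has a nonconvex region, and $\mathcal A(g)$ has at most as many cells as $\mathcal A(h)$.

Fix a wall $\Pi$ of $h$. For each of its points $p$ in (iii), $g$ gives different labels to $p\pm\kappa\nu$. Hence a wall of $g$ passes within $\kappa$ of $p$. By the pigeonhole principle, a single wall $\Pi'$ of $g$ does so for $d$ affinely independent points of $\Pi$. An affine function with unit gradient that vanishes on $\Pi'$ is then $O(\kappa)$ at these points, so its restriction to $\Pi$ has coefficients $O(\kappa)$. It follows that $\Pi'$ has an equation whose coefficients are within $O(\kappa)$ of those of a fixed equation of $\Pi$.

For large $n$, the hyperplanes $\Pi'$ are distinct. Each point in (i) has the same sign vector with respect to them as with respect to the walls of $h$. So they already form at least as many cells as $\mathcal A(h)$. Any additional hyperplane would increase this number. Therefore the $\Pi'$ are *all* the walls of $g$, and each cell of $\mathcal A(g)$ contains a point from (i). The two arrangements thus have the same sign vectors of cells, and corresponding cells have the same label.

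Let $W=\{\lambda_+<0<\lambda_-\}$ be the wedge bounded by the counterparts of the walls $x_2=\pm x_1$. Since $O(3^{-n})\le2^{-n}$ for large $n$, we have $W\in\mathcal W_n$. We claim that
$$\partial W\cap Q\subseteq Z(g).\tag{8}$$

Take $y\in Q$ with $\lambda_+(y)=0<\lambda_-(y)$, lying on no other wall of $g$. Consider the two cells of $g$ adjacent at $y$ and the corresponding cells of $h$. The latter lie in $\{x_1+x_2>0\}$, and their sign vectors differ only at the wall $x_2=x_1$. They therefore lie in the two sectors bordering $\{x_2=x_1>0\}$.

Each wall of $h$ not through the origin has a constant sign on $Q$, and for large $n$ its counterpart has the same sign there. So the two cells of $h$ contain the intersections of those two sectors with $Q$. Their labels differ by Lemma 2, and hence $y\in Z(g)$. The other face of $W$ is handled in the same way. Such points $y$ are dense in $\partial W\cap Q$ and $Z(g)$ is closed, which proves (8).

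Now suppose that $g$ is correct on an example located at a point $x$ of the code. By (8), $\phi_W$ has a constant nonzero sign on $x+B$. By (C1), some $W_{s(b)}$ respects $x$. Since $x\pm e_1/d\in x+B$, the number $\phi_{W_{s(b)}}(x)$ has the sign required by the mark of $x$, and its absolute value exceeds $1/d$. Also $\phi_W(x)-\phi_{W_{s(b)}}(x)=O(2^{-n})$. So, for large $n$, the wedge $W$ respects $x$. In particular it respects all anchors, and (C3) completes the proof. ∎

### 6.2 The characterization

The passage from Lemma 3 to a sample complexity bound follows Assouad's method.

**Lemma 4.** *In the setting of Lemma 3, put $\mu=1/(J+1)$ and $\epsilon_0=\mu/12$. For $0<\epsilon\le\epsilon_0$,*
$$m_{\mathcal H,B}(\epsilon)>\frac{\mu n}{576\,\epsilon^2}.$$
*The distributions witnessing this bound are supported on a common finite set. For $\epsilon=\epsilon_0$, each of them gives risk zero to some member of $\mathcal H$.*

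*Proof.* Let $\gamma=\epsilon/\epsilon_0$. For $b\in\{0,1\}^n$, let $P_b$ give mass $\mu$ to each guard, mass $\mu(1+\gamma)/(2n)$ to each $(x_{i,b_i},c)$, and mass $\mu(1-\gamma)/(2n)$ to each $(x_{i,1-b_i},c)$. If entries of this list coincide, we tell the learner which entry was drawn. By Lemma 3, the optimal risk is at most $\mu(1-\gamma)/2$.

If $g\in\mathcal H$ is correct on all guards, Lemma 3 gives a string $\hat b$ such that $g$ errs on every $(x_{i,1-\hat b_i},c)$. Otherwise $g$ has risk at least $\mu$, and we set $\hat b=0$. In both cases the excess risk of $g$ is at least $\mu\gamma X$, where $X$ is the fraction of positions at which $\hat b$ and $b$ differ.

Suppose that the sample size is at most $n/(4\mu\gamma^2)=\mu n/(576\epsilon^2)$. If $b$ and $b'$ differ in one position, their Hellinger affinity satisfies
$$\sum_z\sqrt{P_b(z)P_{b'}(z)}=1-\frac\mu n\Big(1-\sqrt{1-\gamma^2}\Big)\ge1-\frac{\mu\gamma^2}{n}.$$
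The two sample distributions thus have affinity at least $3/4$. Their total variation distance is at most $\sqrt{1-9/16}<2/3$.

For uniformly random $b$, each bit of $\hat b$ is therefore wrong with probability at least $1/6$. So $\mathbb E X\ge1/6$, and $X\le1$ gives $\Pr[X>1/12]\ge1/11$. For some $b$, the excess risk exceeds $\mu\gamma/12=\epsilon$ with probability at least $1/11$. ∎

**Theorem 4 (Proper learnability against a typical norm).** *Let $d\ge3$, and let $\mathcal H$ be an affine-invariant piecewise linear class. The following are equivalent.*

1. *All regions of all members of $\mathcal H$ are convex.*
2. *$\sup_{B\in\mathcal K}\operatorname{AVC}(\mathcal H,B)<\infty$.*
3. *$\mathcal H$ is properly learnable against every norm.*
4. *$\mathcal H$ is properly learnable against at least one coding norm.*

*If they fail, there is an $\epsilon_0>0$, depending only on $\mathcal H$, with the following property. For every $B\in\mathcal G$, every proper learner and every sample size, there is a distribution on which some member of $\mathcal H$ has risk zero, while the learner has risk greater than $\epsilon_0$ with probability at least $1/11$.*

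*Proof.* A classifier with $k$ walls has at most $2^k$ regions. So the first statement implies the second by Theorem 1. The second implies the third by (2), and the third implies the fourth by Theorem 2.

If the first statement fails, take $R,J,n_1$ from Lemma 3. Every $B\in\mathcal G$ has normalized linear images with $(n,R)$-codes for arbitrarily large $n$. Lemma 4 with $\epsilon=\epsilon_0$ gives the final assertion, so the fourth statement fails. ∎

**Corollary 1 (Neural networks).** *Let $d\ge3$ and $B\in\mathcal G$. Fix a fully connected ReLU architecture with biases, one real output, and at least two units in its first hidden layer. The class of functions $\operatorname{sgn}f$ that it computes is not properly learnable against $B$, even in the realizable case. This holds whether $\operatorname{sgn}0$ is defined as $1$, $-1$ or $\bot$.*

*Proof.* Let $\mathcal H$ consist of those functions $\operatorname{sgn}f$, with $\operatorname{sgn}0=\bot$, that satisfy Definition 1. This class is affine-invariant, and its members have at most one wall per activation pattern. It is nonconvex because the architecture computes $f=1-\max(x_1,0)-\max(x_2,0)$, with deeper layers passing on the nonnegative sum. So Theorem 4 applies to $\mathcal H$.

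For any network $f$, partition $\mathbb R^d$ into finitely many relatively open polyhedra on which $f$ is affine. Unless $f$ is identically $-\tau$ on one of them, $f+\tau$ takes both signs near each of its zeros. Thus $\operatorname{sgn}(f+\tau)\in\mathcal H$ for all but finitely many $\tau$.

Choose such a $\tau$ of small absolute value, negative if $\operatorname{sgn}0=-1$ and positive otherwise. By compactness of $B$, replacing $f$ by this member of $\mathcal H$ creates no new errors on the finite support in Lemma 4. A learner for the architecture would therefore contradict that lemma. ∎

### 6.3 Sample complexity and the size of the norm

Truncating the digit set in (6) gives polytopes, for which we obtain matching bounds. Let $\mathcal P_M$ be the set of $B\in\mathcal K$ that are affine images of polyhedra defined by at most $M$ inequalities. For $p\in\{1,\infty\}$, let $\mathcal Q_{N,p}$ be the set of images of the unit $\ell_p$ ball of $\mathbb R^N$ under surjective linear maps $\Phi:\mathbb R^N\to\mathbb R^d$.

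The second family describes standard attacks on a classifier that reads fixed linear features. The loss of $h\circ\Phi$ on $(x,c)$ under the $\ell_p$ attack equals the loss of $h$ on $(\Phi x,c)$ under the image ball.

**Theorem 5.** *Let $d\ge3$, and let $\mathcal H$ be nonconvex, affine-invariant and piecewise linear. For all sufficiently large $M$ and $N$, all $0<\epsilon\le\epsilon_0$, and $p\in\{1,\infty\}$,*
$$\sup_{B\in\mathcal P_M}m_{\mathcal H,B}(\epsilon)=\Theta\Big(\frac M{\epsilon^2}\Big),\qquad\sup_{B\in\mathcal Q_{N,p}}m_{\mathcal H,B}(\epsilon)=\Theta\Big(\frac{\log N}{\epsilon^2}\Big).$$
*The constants depend only on $\mathcal H$.*

*Proof.* First, we prove the upper bounds by sign-pattern counting, as in [12]. Let $B$ have $V$ vertices. By Carathéodory's theorem, it is a union of at most $V^{d+1}$ simplices. A member of $\mathcal H$ is described by at most $k(d+1)$ wall coefficients and one of a bounded number of tables, which list the sign vectors of its cells and their labels.

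By (1), the classifier errs on $(x,c)$ exactly when one of the simplices, translated by $x$, meets a closed cell with another label. By the Tarski–Seidenberg theorem, each such event is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in the wall coefficients. Warren's bound, in the form used in [12], states that $t$ polynomials of bounded degree in a fixed number $v$ of variables have $O(t^v)$ sign patterns. There are therefore $O\big((nV^{d+1})^{k(d+1)}\big)$ error patterns on $n$ examples, and $\operatorname{AVC}(\mathcal H,B)=O(\log V)$.

For $B\in\mathcal P_M$, each vertex is the image of a face of the lifted polyhedron, so $V\le2^M$. For $\mathcal Q_{N,1}$ we have $V\le2N$. The members of $\mathcal Q_{N,\infty}$ are sums of $N$ segments, so $V=O(N^d)$. Now apply (2).

For the lower bounds, fix a parallelotope $B_0$ and a number $\rho$ as in Section 4.2, and take $I=\{n+1,\dots,2n\}$. Lemmas 1 and 4 give $m_{\mathcal H,B_I}(\epsilon)=\Omega(n/\epsilon^2)$ for all large $n$. It remains to bound the size of $B_I$.

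The set $Y$ is a symmetric polygon with at most $2^{n+1}+2$ edges, and hence a sum of at most $2^n+1$ symmetric segments. So $B_I$ is a sum of at most $2^n+d+3$ symmetric segments, and it has at most $2^{d+2}(2^{n+1}+2)$ vertices. It belongs to both $\mathcal Q_{N,\infty}$ and $\mathcal Q_{N,1}$ once $N$ exceeds a constant multiple of $2^n$.

For $\mathcal P_M$, we use the folding method of [13, 14]. Translating $S$ changes $\psi_S$ only by a shift of its argument and the addition of an affine function. We may thus replace $S$ by $\{\sum_{l\in I}\pm4^{-l}/2\}$. Write this set as $\{-a,a\}+S'$, where $a$ is the largest term and $S'\subseteq[-a,a]$ is symmetric. Then $\psi_S(\xi)=G(|\xi|)$, where
$$G(t)=\psi_{S'}(t-a)+2at-a^2 .$$
The slopes of $G$ are $2(a+\omega)\ge0$ for $\omega\in S'$. Hence $w\ge\psi_S(\xi)$ if and only if there is a $t$ with
$$t\ge\xi,\qquad t\ge-\xi,\qquad w-2at+a^2\ge\psi_{S'}(t-a).$$
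This recursion ends at $\psi_{\{0\}}=0$ and describes the epigraph of $\psi_S$ with $2n+1$ inequalities. So $Y$ needs at most $4n+4$ inequalities, and $B_I\in\mathcal P_{4n+2d+8}$. ∎

For example, consider an $\ell_\infty$ attack on $N$ inputs and a classifier that reads three fixed linear features. A halfspace can be learned from $O(1/\epsilon^2)$ samples. A two-unit ReLU network, whose number of trainable parameters is also independent of $N$, can require $\Theta(\log N/\epsilon^2)$ samples to be learned properly.

## 7 Related work and Concluding Remarks

We now compare our results with the closest earlier work and describe their limits.

### 7.1 Related work

**Proper and improper learning:** Cullina et al. [5] showed that the adversarial VC-dimension can exceed the VC-dimension by any amount, using spaces of growing dimension. Montasser, Hanneke and Srebro [6] constructed a class of VC-dimension one that has no proper robust learner, and proved that every VC class has an improper one. Montasser [7] and Hanneke and Shaeiri [8] reduced the improper sample complexity to the classical rates. By [8], the binary classes in Theorems 4 and 5 can be learned improperly from $O(\operatorname{VC}(\mathcal H)/\epsilon^2)$ samples against every norm. The growth in our lower bounds is thus due entirely to properness. Bhattacharjee et al. [9] ruled out proper learning of bounded halfspaces with specially constructed, point-dependent perturbation sets. To our knowledge, no earlier impossibility result combines a standard class with a single norm ball.

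**Definable adversaries:** Filmus et al. [15] prove, in the closely related strategic setting, that the induced class has finite VC-dimension when both the classifiers and the neighborhoods are definable over the reals with exponentiation. This includes $\ell_p$ balls. Theorem 4 shows that convexity, symmetry and translation invariance of the neighborhoods cannot replace definability. Theorem 5 shows that dependence on their description size is unavoidable for proper robust learners.

**Translates and line transversals:** Naszódi and Taschuk [11] showed that translates of a convex body have bounded VC-dimension in the plane and can have infinite VC-dimension in $\mathbb R^3$. This is the closest precursor of Theorem 3. Holmsen and Matoušek [16] showed that there is no Helly theorem for line transversals to disjoint translates in $\mathbb R^3$. Cheong, Goaoc and Holmsen [17] ruled out weak $\epsilon$-nets of lines for convex sets. We take from this literature the idea of using convex sets to select lines from a ruling of a hyperbolic paraboloid. What we add for the learning problem is the use of anchors to confine the learner to that ruling, the single planar summand whose translates test all digits, and the maximality argument of Lemma 3.

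### 7.2 Concluding remarks

The norm independence proved for halfspaces in [5] extends, among affine-invariant classes with boundedly many regions in dimension at least three, exactly to those with convex regions. For every other such piecewise linear class, a typical norm defeats all proper learners, whatever regularizer, surrogate loss or stopping rule they use.

These are distribution-free, worst-case statements. The $\ell_p$ norms in a fixed dimension are not coding, although they are limits of coding norms, and for them our lower bounds apply through a feature map as in Theorem 5. We have not optimized the dependence of $\epsilon_0$ or of the other constants on the architecture.

Piecewise linearity cannot simply be dropped from Theorem 4. For polynomials $f$ of bounded degree, the constraint that $cf\ge1$ on $x+B$ is convex in the coefficients. Helly's theorem then gives a proper sample compression scheme, even though the adversarial VC-dimension is infinite against coding norms from degree two onward. Whether networks with smooth activations are properly learnable against typical norms remains open.
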